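# Bridging Optimizer Bias and Architectural Bias in Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model trained by $\ell_p$ steepest descent is maximally robust to attacks in the dual norm. A two-layer linear convolutional network trained by gradient descent is maximally robust to Fourier-$\ell_\infty$ attacks. We ask which guarantee survives when $\ell_p$ steepest descent trains the convolutional network. For $2\le p<\infty$ and at least two channels, we show that the architecture decides the attack and the optimizer decides a constant. On every separable dataset and in every dimension, each stable limit of steepest flow attains at least a $1/(2(p-1))$ fraction of the maximal Fourier-$\ell_\infty$ radius. The fraction tends to $1/(p-1)$ as channels are added, and this is sharp. With vanishing $\ell_p$ regularization, gradient flow attains the same bound from almost every initialization. No such guarantee holds for sign descent, for $p<2$, or for one channel when $p>2$. For smaller kernels, we identify a short-time Fourier attack that contains both known attacks as endpoints, and we prove an analogous guarantee for wide networks.

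## 1 Introduction

Ordinary training can produce a robust classifier, because the optimizer chooses among the many models that fit the data. Faghri et al. [1] made this precise for linear networks. Their Corollary 1 varies the optimizer on a linear model: $\ell_p$ steepest descent is maximally robust to $\ell_q$ attacks, where $1/p+1/q=1$. Their Corollary 2 fixes gradient descent and varies the architecture: a two-layer convolutional network is maximally robust to Fourier-$\ell_\infty$ attacks.

Here we make both choices at once. The two biases refer to different bases. Convolution is diagonal in frequency, while the optimizer acts on individual weights, and for $p\ne2$ it couples the frequencies. The available general theory [4] shows that limits of training are KKT points of a non-convex margin problem. That property alone gives no quantitative guarantee [5].

Our main contribution is to determine how much Fourier-$\ell_\infty$ robustness can be lost. Let $C$ be the number of channels, $d$ the dimension, and
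$$\kappa_{p,C}=(p-1)\Big(\frac{C}{C-1}\Big)^{1-2/p}<2(p-1).$$

| Optimizer norm | Channels | Worst ratio of maximal to attained radius |
|---|---|---|
| $1\le p<2$ | any | at least $d^{2/p-1}/4$, at global margin maximizers (Proposition 5.3) |
| $2\le p<\infty$ | $C\ge2$ | between $p-1$ and $\kappa_{p,C}$, at stable directions (Theorems 3.3, 5.1) |
| $2<p<\infty$ | $C=1$ | unbounded, at stable directions (Theorem 5.2) |
| $p=\infty$ | any | unbounded, from random initialization (Theorem 5.1) |

The second channel adds no expressive power, and it does not change the regularizer induced by the Euclidean norm [6]. For every finite $p>2$, it nevertheless turns an unbounded loss into a bounded one.

We then allow any kernel size $K$. The optimizer can distort the defended norm by a factor of order $(d/K)^{1/2-1/p}$, and no more (Section 3.3). Its influence thus depends on the number of patches in the input.

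## 2 Maximal Robustness and the Margin of a Network

Let $(x_i,y_i)_{i=1}^n$ be a dataset in $\mathbb R^d\times\{\pm1\}$ that is linearly separable through the origin, and put $z_i=y_ix_i$. Coordinates are indexed modulo $d$. We write $\mathbb E$ for the average of the entries of a vector, and set $\langle a,b\rangle=\mathbb E[ab]$ and $\|a\|_p=(\mathbb E|a|^p)^{1/p}$. With $\hat a(f)=\mathbb E_s\,a(s)e^{-2\pi\mathrm i fs/d}$, the norms
$$\|\delta\|_{\mathcal F\infty}=\max_f|\hat\delta(f)|,\qquad \|w\|_{\mathcal F1}=\sum_f|\hat w(f)|$$
are dual. These normalizations do not affect ratios of radii.

**Definition 2.1 (Robust Radius; [1, §2]).** For an attack norm with dual $\|\cdot\|_*$, the robust radius of a separator $w$ is $\varepsilon(w)=\min_i\langle z_i,w\rangle/\|w\|_*$. A maximally robust classifier attains $\varepsilon^*=\max_w\varepsilon(w)$. The attack norm is Fourier-$\ell_\infty$ unless we say otherwise.

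**Definition 2.2 (Linear Convolutional Network).** A network with $C$ channels and kernel size $K\le d$ has weights $\theta=(u_j,v_j)_{j=1}^C$, where $u_j\in\mathbb R^K$ and $v_j\in\mathbb R^d$. It computes $x\mapsto\langle w(\theta),x\rangle$, with
$$w(\theta)=\frac1C\sum_ju_j\star v_j,\qquad (u\star v)(s)=\mathbb E_{0\le k<K}\,u(k)v(s-k).$$
Averages over $\theta$ give each of its $2C$ vectors equal weight, so $\|\theta\|_p^p=\frac1{2C}\sum_j(\|u_j\|_p^p+\|v_j\|_p^p)$. With $m_i(\theta)=\langle z_i,w(\theta)\rangle$, the margin is
$$\gamma_p(\theta)=\min_i m_i(\theta)/\|\theta\|_p^2 .$$

Unless we say otherwise, $K=d$, as in [1]. For $K<d$, rescaling the filters turns $\|\theta\|_p$ into a multiple of the ordinary $\ell_p$ norm.

For any attack norm, duality gives
$$\varepsilon^*\le\|g\|\qquad\text{for all }g\in\operatorname{conv}\{z_i\}.\tag{1}$$
For $K=d$ and $p\ge2$, Cauchy–Schwarz and Parseval give
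$$\|w(\theta)\|_{\mathcal F1}\le\|\theta\|_2^2\le\|\theta\|_p^2,\quad\text{so}\quad\varepsilon(w(\theta))\ge\gamma_p(\theta)\ \text{ whenever }\gamma_p(\theta)>0.\tag{2}$$
To prove robustness, it therefore suffices to find a convex combination $g$ whose norm is not much larger than the margin.

## 3 Implicit Robustness of Steepest Descent on Convolutional Networks

### 3.1 Stable Directions

This subsection applies to every kernel size.

**Definition 3.1 (Steepest Flow).** Let $\mathcal L(\theta)=\sum_ie^{-m_i(\theta)}$. For $1<p\le\infty$, the $\ell_p$ steepest flow is
$$\dot\theta=-\|\nabla\mathcal L\|_q^{2-q}J(\nabla\mathcal L),\qquad J(a)=\operatorname{sign}(a)|a|^{1/(p-1)},$$
where $J$ acts entrywise. The case $p=\infty$ is sign descent, for which $J(0)$ may be any value in $[-1,1]$. We do not assume that trajectories are unique.

**Theorem 3.1 (Implicit Bias of Steepest Flow; Tsilivis et al. [4, §3]).** *Suppose $\mathcal L(\theta_0)<1$. Then the soft margin $-\log\mathcal L(\theta_t)/\|\theta_t\|_p^2$ is non-decreasing. Every limit point of $\theta_t/\|\theta_t\|_p$ is the direction of a KKT point of $\min\{\frac12\|\theta\|_p^2: m_i(\theta)\ge1\ \forall i\}$.*

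Some KKT points have arbitrarily poor robustness. For example, if every $z_i$ has the same small positive mean, constant weights give a KKT point regardless of the other frequencies. We consider the limits that withstand small perturbations.

**Definition 3.2 (Stable Direction).** Let $A$ be a compact subset of the sphere $\|\theta\|_p=1$ on which $\gamma_p$ is a positive constant. We call $A$ stable if, for every neighborhood $U$ of $A$, there are a neighborhood $U'$ of $A$ and a number $R$ with the following property. Every trajectory that starts with direction in $U'$ and norm at least $R$ keeps its direction in $U$. A direction is stable if it lies in a stable set.

**Lemma 3.2 (Stability and Local Maxima).** *Let $1<p<\infty$. Every stable direction is a local maximum of $\gamma_p$. Conversely, global maxima are stable, and so are strict local maxima on the sphere with positive margin.*

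Proof in Appendix A.1.

### 3.2 Full-Width Kernels

**Theorem 3.3 (Fourier Robustness Survives a Change of Optimizer).** *Let $2\le p<\infty$ and $C\ge2$. Let $\theta$ be a local maximum of $\gamma_p$ with positive margin, for example any stable direction of $\ell_p$ steepest flow. Then*
$$\varepsilon(w(\theta))\ \ge\ \gamma_p(\theta)\ \ge\ \varepsilon^*/\kappa_{p,C}.$$

The proof uses perturbations that leave the training outputs unchanged to first order. Since $w$ is quadratic,
$$w(\theta+t\Delta)=w(\theta)+t\,Dw(\theta)\Delta+t^2w(\Delta).$$
Put $V(\theta)=\{\Delta:\langle z_i,Dw(\theta)\Delta\rangle=0\ \forall i\}$ and $r=p/(p-2)\in(1,\infty]$.

**Definition 3.3 (Certificate).** A certificate is a pair $(g,\rho)$, where $g\in\operatorname{conv}\{z_i\}$ and $\rho$ has one non-negative entry for each weight, such that for some $\theta$,
$$\langle g,w(\Delta)\rangle\le\mathbb E[\rho\Delta^2]\qquad\text{for all }\Delta\in V(\theta).\tag{3}$$

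**Lemma 3.4 (Local Maxima Have Certificates).** *Let $2\le p<\infty$, and let $K$ be arbitrary. If $\gamma>0$ is the value of $\gamma_p$ at a local maximum, then for every $\eta>0$ there is a certificate with $\|\rho\|_r\le(p-1)\gamma+\eta$.*

Proof in Appendix A.2. The vector $\rho$ is the curvature of $\|\theta\|_p^p$, suitably scaled, and it can be very large on a few weights. Sinusoidal perturbations spread evenly over the weights, so they feel only its average.

**Lemma 3.5 (Certificates Bound Every Frequency).** *If $K=d$ and $C\ge2$, every certificate satisfies*
$$\|g\|_{\mathcal F\infty}\le\Big(\frac C{C-1}\Big)^{1/r}\|\rho\|_r .$$

*Proof.* Choose $f$ with $|\hat g(f)|=\sigma:=\|g\|_{\mathcal F\infty}$, which is positive by (1). Let $E$ be the space of real vectors with spectrum in $\{f,-f\}$, and let $e\in\{1,2\}$ be its dimension. Define a real-linear isometry $R$ of $E$ by $\widehat{R\alpha}=\hat g\,\overline{\hat\alpha}/\sigma$. By Parseval, $\langle g,\alpha\star R\alpha\rangle=\sigma\|\alpha\|_2^2$. Hence
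$$\langle g,w(\Delta)\rangle=\sigma\|\Delta\|_2^2\qquad\text{on }W=\{(\alpha_j,R\alpha_j)_{j=1}^C:\alpha_j\in E\}.$$
The space $W$ has dimension $Ce$. Convolution creates no new frequencies, so $Dw(\theta)$ maps $W$ into $E$. Therefore $W\cap V(\theta)$ has dimension at least $(C-1)e$.

The squares of any orthonormal basis of $E$ sum entrywise to $e$, because $\cos^2+\sin^2=1$ and the sum does not depend on the basis. For each basis vector $\alpha$ and each channel, place $\sqrt C(\alpha,R\alpha)$ in that channel and zero elsewhere. This gives an orthonormal basis of $W$ whose squares sum entrywise to $Ce$. The same then holds for every orthonormal basis of $W$.

Let $S$ be the mean of the squares of an orthonormal basis of $W\cap V(\theta)$. Then $\mathbb ES=1$, and extending the basis to $W$ shows that $S\le C/(C-1)$ entrywise. Averaging (3) over this basis and applying Jensen's inequality gives
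$$\sigma\le\mathbb E[\rho S]\le\|S\|_\infty^{1/r}\|\rho\|_r.\qquad\blacksquare$$

*Proof of Theorem 3.3.* By (1) and Lemmas 3.4 and 3.5, letting $\eta\to0$, we have $\varepsilon^*\le\kappa_{p,C}\gamma_p(\theta)$. Now apply (2). $\blacksquare$

**Remark.** The same proof works on any finite abelian group. In particular, it covers two-dimensional circular convolution.

### 3.3 Small Kernels and Short-Time Fourier Attacks

With $K=1$ the network is a reparametrized linear model, and we expect the optimizer to decide the attack. The following norm describes the passage from $K=1$ to $K=d$.

**Definition 3.4 (Short-Time Fourier Norm).** Let
$$G\delta(s,\omega)=\mathbb E_{0\le k,k'<K}\ \delta(s+k-k')e^{-\mathrm i\omega(k-k')}$$
be the Fourier transform of $\delta$ in a triangular window centered at $s$. For a probability measure $\mu$ on $[0,2\pi)$, put $a_\mu(s)=\big(\int|G\delta(s,\omega)|^2d\mu(\omega)\big)^{1/2}$. Define
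$$\|\delta\|_{p,K}=\sup_\mu\|a_\mu\|_q .$$

The kernel fixes what is measured in each patch. The optimizer enters only through the $\ell_q$ norm that combines the patches.

**Proposition 3.6 (Influence of the Optimizer).** *Let $2\le p<\infty$. Then $\|\delta\|_{p,1}=\|\delta\|_q$ and $\|\delta\|_{p,d}=\|\delta\|_{\mathcal F\infty}$. For all $K$ and all $\delta\ne0$,*
$$1\le\frac{\|\delta\|_{2,K}}{\|\delta\|_{p,K}}\le3^{1/4}\,(d/K)^{1/2-1/p}.$$
*The ratio equals $1$ for constant $\delta$. It is at least $(d/2K)^{1/2-1/p}$ for a one-pixel perturbation.*

**Theorem 3.7 (Implicit Robustness at Every Kernel Size).** *Let $2\le p<\infty$ and $C>n_0:=\dim\operatorname{span}\{z_i\}$. Measure radii against attacks in $\|\cdot\|_{p,K}$. Every local maximum of $\gamma_p$ with positive margin, and hence every stable direction, satisfies*
$$\varepsilon(w(\theta))\ge\frac{(1-n_0/C)^{1-2/p}}{\sqrt3\,(p-1)}\ \varepsilon^* .$$

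Proofs in Appendix A.3.

## 4 Explicit Regularization

The regularization result in [1, Corollary 3] concerns a convex problem. For a convolutional network the regularized risk
$$F_\lambda(\theta)=\mathcal L(\theta)+\frac{2\lambda}p\|\theta\|_p^p$$
is not convex. We obtain a guarantee for the point that training finds, with no assumption of stability or convergence.

**Theorem 4.1 (Robustness from Almost Every Initialization).** *Let $2\le p<\infty$ and $C\ge2$. Let $\lambda>0$ be small enough that*
$$\Lambda:=\log\frac{\varepsilon^*}{\kappa_{p,C}\,\lambda^{2/p}n^{1-2/p}}>0 .$$
*From almost every initialization, gradient flow on $F_\lambda$ converges to a point $\theta$ with*
$$\varepsilon(w(\theta))\ge\frac{\Lambda}{\Lambda+\log n}\cdot\frac{\varepsilon^*}{\kappa_{p,C}} .$$
*The first factor tends to $1$ as $\lambda\to0$.*

*Proof.* The function $F_\lambda$ is $C^2$, coercive, and definable in the o-minimal structure $\mathbb R_{\exp}$ [14]. Bounded gradient trajectories of definable $C^1$ functions have finite length [16], so the flow converges to a critical point.

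For a $C^1$ map with everywhere invertible Jacobian, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [17, Theorem 2]. Apply this to the time-one map, whose Jacobian at a critical point is $\exp(-\nabla^2F_\lambda)$. For almost every initialization, the limit $\theta$ has a positive semidefinite Hessian.

Put $\pi_i=e^{-m_i}/\mathcal L$ and $g=\sum_i\pi_iz_i$. On $V(\theta)$, the Hessian condition is (3) with $\rho=\lambda(p-1)|\theta|^{p-2}/\mathcal L$. By (1) and Lemma 3.5,
$$\varepsilon^*\le\kappa_{p,C}\,\lambda\|\theta\|_p^{p-2}/\mathcal L.\tag{4}$$
The radial derivative vanishes, so $\lambda\|\theta\|_p^p=\sum_im_ie^{-m_i}\le n$. Substituting this bound in (4) gives $\mathcal L\le e^{-\Lambda}$. Hence $m:=\min_im_i\ge-\log\mathcal L\ge\Lambda$. Also,
$$\lambda\|\theta\|_p^p/\mathcal L=\sum_i\pi_im_i=-\log\mathcal L-\sum_i\pi_i\log\pi_i\le m+\log n .$$
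Thus (4) gives $\varepsilon^*\le\kappa_{p,C}(1+\log n/\Lambda)\,\gamma_p(\theta)$, and (2) completes the proof. $\blacksquare$

## 5 Worst-Case Datasets

This section shows that steepest flow really can lose the factor $p-1$, and that the hypotheses of Theorem 3.3 are needed. Write $\mathbf 1$ for the constant vector and $\chi(s)=(-1)^s$.

**Theorem 5.1 (The Factor $p-1$ Is Necessary).** *Let $2<p\le\infty$, $1<\nu<p-1$, $C\ge1$, and let $d$ be even. Fix an initialization law with a density. Consider the two-point dataset*
$$z_1=\tau^2(\mathbf 1+\nu\chi),\qquad z_2=\tau\mathbf 1+\tau^2\nu\chi,\qquad 0<\tau<1 .$$
*With probability tending to one as $\tau\to0$, every trajectory of $\ell_p$ steepest flow from the sampled initialization satisfies $\varepsilon(w(\theta_t))\to\varepsilon^*/\nu$. For $p<\infty$, the all-ones weights are a stable direction with this radius.*

Proof in Appendix A.4. For sign descent, $\nu$ can be arbitrarily large.

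**Theorem 5.2 (One Channel Is Not Enough).** *Let $2<p<\infty$, $C=1$ and $d=4$. For every $\eta>0$, some dataset of six points has a stable direction $\theta$ with $\varepsilon(w(\theta))\le\eta\,\varepsilon^*$.*

Proof in Appendix A.5.

**Proposition 5.3 (Polynomial Loss for $p<2$).** *Let $1\le p<2$, $C\ge1$ and $D=d^{2/p-1}$. There is a one-point dataset on which every global maximum of $\gamma_p$ has $\varepsilon(w(\theta))\le4\varepsilon^*/D$.*

*Proof.* Define $z$ by $\langle z,w\rangle=w(0)+\frac D2\hat w(0)$. Then $\varepsilon^*=\|z\|_{\mathcal F\infty}=1+D/2$. On the unit sphere,
$$\hat w(0)\le\frac1C\sum_j\Big(\frac{\|u_j\|_p^p+\|v_j\|_p^p}2\Big)^{2/p}\le B:=C^{2/p-1}.$$
Taking $u_1(0)=v_1(0)=(Cd)^{1/p}$ and all other weights zero gives margin at least $BD$. A maximizer of unit norm therefore has $w(0)\ge BD/2\ge\frac D2\hat w(0)$. Hence $\langle z,w\rangle\le2w(0)\le2\|w\|_{\mathcal F1}$, so $\varepsilon(w)\le2$. $\blacksquare$

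Finally, the $\ell_q$ guarantee that the optimizer has on linear models does not survive.

**Proposition 5.4 (Loss of $\ell_q$ Robustness).** *Let $2\le p\le\infty$, $C\ge1$, and let $d$ be an odd prime. There is a one-point dataset on which every global maximum of $\gamma_p$ has $\ell_q$ radius $2$, while the maximal $\ell_q$ radius is at least $(d-1)/\sqrt d$.*

*Proof.* Let $\psi$ be the Legendre symbol and $z=2\cdot\mathbf 1+\sqrt d\,\psi$. Then $\hat z(0)=2$, and the Gauss sum gives $|\hat z(f)|=1$ for $f\ne0$. By (2), $\gamma_p\le2$, and equality requires $w$ to be constant. Constant weights attain equality. The $\ell_q$ radius of $\mathbf 1$ is $2$, and that of $\psi$ is at least $\langle z,\psi\rangle=(d-1)/\sqrt d$. $\blacksquare$

## 6 Related Work

**Optimization bias and robustness.** Faghri et al. [1] derive their guarantees from the implicit bias theorems of Gunasekar et al. [2, 3]. Tsilivis, Frank, Srebro and Kempe [7] study robust generalization in adversarial training. They analyze steepest descent on linear models and gradient descent on diagonal networks. We know of no earlier approximation guarantee for the robustness of a convolutional network under a non-Euclidean optimizer.

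**Implicit bias of optimization methods.** The closest general result is Theorem 3.1, from [4]. Vardi, Shamir and Srebro [5] show that KKT limits can be arbitrarily suboptimal even for gradient flow. Jacobs, Zhou and Burkholz [8] study steepest descent on diagonal networks, where the optimizer and the architecture share a basis.

**Linear convolutional networks.** Jagadeesan, Razenshteyn and Gunasekar [6] express the regularizer induced by the Euclidean norm as a semidefinite program, for every kernel size, and observe its band-pass structure. For $p=2$, the norm $N$ in Appendix A.3 is dual to theirs up to scaling. Lemma A.1 approximates it within $\sqrt3$ by a time-frequency norm. The $p=2$ cases of our guarantees are in line with [3, 6]; our contribution concerns $p\neq2$.

**Grothendieck-type inequalities.** The norm $N$ is a bilinear form of the vector relaxation of the $L_p$ Grothendieck problem [9]. The idea of averaging second-order conditions to compare local maxima with a relaxation comes from Montanari [10] and Mei et al. [11]. They treat a single quadratic objective on products of Euclidean spheres or orthogonal groups. Our objective is a minimum over data points, and our norm is not invariant under rotations of the channels. The flatness of characters also underlies the equivalence of cut and spectral norms for abelian Cayley graphs, due to Kohayakawa, Rödl and Schacht and extended by Conlon and Zhao [12]. Those results concern global optima.

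**Stability.** Lemma 3.2 adapts the correspondence between stable equilibria and local minima of analytic gradient systems [13].

## 7 Conclusion

On a full-width linear convolutional network with at least two channels, replacing gradient descent by $\ell_p$ steepest descent, $2<p<\infty$, preserves Fourier-$\ell_\infty$ robustness at stable limits up to a factor between $p-1$ and $2(p-1)$. Smaller kernels return control of the attack to the optimizer, at a rate set by the number of patches.

**Limitations.** We study two-layer linear networks, continuous time, and robustness on the training set. We have not proved that unregularized steepest flow avoids unstable directions from almost every initialization. Our guarantee from almost every initialization is for explicit regularization. The exact constant at finite $C$, and the least width needed in Theorem 3.7, remain open.

## A Proofs

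### A.1 Proof of Lemma 3.2

Trajectories exist for all time, because the vector field is continuous and $\int\|\dot\theta\|_p^2\,dt\le\mathcal L(\theta_0)$. The soft margin lies between $\gamma_p(\theta)-\log n/\|\theta\|_p^2$ and $\gamma_p(\theta)$.

We first show that $\gamma_p$ takes finitely many values on the unit KKT directions. This set is definable in $\mathbb R_{\exp}$. By $C^1$ cell decomposition [15, Chapter 7], it is a finite union of connected $C^1$ manifolds, on each of which the set of indices minimizing $m_i$ is fixed. Along a path in one of them, all minimizing $m_i$ equal $\gamma_p$. At each point, some convex combination of their gradients is normal to the sphere. Thus $\gamma_p$ has derivative zero along the path and is constant on the manifold.

Let $A$ be stable with margin $\gamma$. Choose a neighborhood $U$ whose closure contains no KKT direction with margin above $\gamma$, and take $U'$ from Definition 3.2. Suppose some $\theta'\in U'$ has margin above $\gamma$. Start at a multiple of $\theta'$ that has norm at least $R$ and soft margin above $\gamma$. Theorem 3.1 produces a KKT direction in $\overline U$ with margin above $\gamma$, a contradiction.

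Conversely, let $A$ be the set of global maxima or a single strict local maximum, with margin $\gamma>0$. Every neighborhood of $A$ contains a smaller one on whose boundary $\gamma_p\le\gamma'$, for some $0<\gamma'<\gamma$. A trajectory that starts close enough to $A$ in direction, with large enough norm, has soft margin above $\gamma'$. By monotonicity, its direction never reaches that boundary. $\blacksquare$

### A.2 Proof of Lemma 3.4

Let $\bar\theta$ be the local maximum, scaled to unit norm. Near $\bar\theta$,
$$-\min_im_i(\theta)+\tfrac{2\gamma}p\|\theta\|_p^p\ \ge\ \gamma\big(\tfrac2p\|\theta\|_p^p-\|\theta\|_p^2\big)\ \ge\ \gamma\big(\tfrac2p-1\big),$$
with equality at $\bar\theta$. On a small closed ball around $\bar\theta$, let $\theta_T$ minimize the $C^2$ function
$$\frac1T\log\sum_ie^{-Tm_i(\theta)}+\frac{2\gamma}p\|\theta\|_p^p+\|\theta-\bar\theta\|_2^4 .$$
As $T\to\infty$, these functions converge uniformly to one whose only minimizer on the ball is $\bar\theta$. Hence $\theta_T\to\bar\theta$, and for large $T$ the Hessian at $\theta_T$ is positive semidefinite.

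Let $g=\sum_i\pi_iz_i$, with probabilities $\pi_i\propto e^{-Tm_i(\theta_T)}$. For $\Delta\in V(\theta_T)$, the first term has second derivative $-2\langle g,w(\Delta)\rangle$. The last has second derivative at most $12\|\theta_T-\bar\theta\|_2^2\|\Delta\|_2^2$. So (3) holds with
$$\rho=(p-1)\gamma|\theta_T|^{p-2}+6\|\theta_T-\bar\theta\|_2^2 .$$
Since $\||\theta|^{p-2}\|_r=\|\theta\|_p^{p-2}$, we have $\|\rho\|_r\to(p-1)\gamma$. $\blacksquare$

### A.3 Proofs of Proposition 3.6 and Theorem 3.7

For a filter $U=(U_k)_{0\le k<K}$ with values in a real Hilbert space, put $(U\delta)(s)=\mathbb E_k\,\delta(s+k)U_k$. Norms of Hilbert-valued sequences are the norms of their sequences of lengths. Define the norm
$$N(\delta)=\sup\{\|U\delta\|_q:\|U\|_p\le1\}.$$

**Lemma A.1.** *For $2\le p<\infty$, we have $\|\delta\|_{p,K}\le N(\delta)\le\sqrt3\,\|\delta\|_{p,K}$. Moreover, $\|a_\mu\|_\infty\le(d/K)^{1/q}N(\delta)$ for every $\mu$.*

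*Proof.* Given $\mu$, regard the complex space $L^2(\mu)$ as a real Hilbert space, and take the unit vectors $U_k(\omega)=e^{-\mathrm i\omega k}$. Then $G\delta(s,\omega)=\mathbb E_{k'}e^{\mathrm i\omega k'}(U\delta)(s-k')(\omega)$, so
$$a_\mu(s)\le\mathbb E_{k'}|(U\delta)(s-k')| .$$
Minkowski's inequality gives the first bound, and Hölder's inequality gives the last.

For the middle bound, take any nonzero $U$ with $\|U\|_p\le1$, and extend $\delta$ periodically to $\mathbb Z$. Let $h(l)=(1-|l|/K)_+$ and $\delta_b(s)=h(s-b)\delta(s)$. Then
$$\delta=\frac1K\sum_{b\in\mathbb Z}\delta_b,\qquad\Big|\sum_s\delta_b(s)e^{-\mathrm i\omega s}\Big|=K\,|G\delta(b,\omega)| .$$
The sequence $U\delta_b$ is supported in $b+I$, for a fixed interval $I$ of $3K$ integers.

Complexify the Hilbert space. The measure $K|\mathbb E_kU_ke^{\mathrm i\omega k}|^2\,d\omega/2\pi$ has mass $\|U\|_2^2\le1$. Let $\mu$ be its normalization. Parseval's identity on $\mathbb Z$ gives
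$$\mathbb E_{l\in I}|(U\delta_b)(b+l)|^2\le a_\mu(b)^2/3 .$$
Also $(U\delta)(s)=3\,\mathbb E_{l\in I}(U\delta_{s-l})(s)$. Using periodicity, and Jensen's inequality twice with $1\le q\le2$,
$$\|U\delta\|_q^q\le3^q\,\mathbb E_b\mathbb E_l|(U\delta_b)(b+l)|^q\le3^{q/2}\|a_\mu\|_q^q.\qquad\blacksquare$$

*Proof of Proposition 3.6.* For $K=1$ we have $a_\mu=|\delta|$. For $K=d$, a point mass at $2\pi f/d$ gives $a_\mu\equiv|\hat\delta(f)|$, while Parseval gives $N(\delta)\le\|\delta\|_{\mathcal F\infty}$. This proves the two identities.

The ratio is at least one because $q\le2$, with equality when $\delta$ is constant. The upper bound follows from Lemma A.1 and $\|a_\mu\|_2^2\le\|a_\mu\|_\infty^{2-q}\|a_\mu\|_q^q$, since $1/q-1/2=1/2-1/p$. For one pixel, $a_\mu$ has fewer than $2K$ nonzero entries, so $\|a_\mu\|_q\le(2K/d)^{1/2-1/p}\|a_\mu\|_2$. $\blacksquare$

*Proof of Theorem 3.7.* By Hölder's inequality,
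$$\langle\delta,w(\theta)\rangle\le N(\delta)\,\frac1C\sum_j\|u_j\|_p\|v_j\|_p\le N(\delta)\|\theta\|_p^2 .$$
So Lemma A.1 gives $\varepsilon(w(\theta))\ge\gamma_p(\theta)/\sqrt3$.

Take a certificate $(g,\rho)$ from Lemma 3.4. The form $\mathbb E[\rho\Delta^2]-\langle g,w(\Delta)\rangle$ is non-negative on a subspace of codimension at most $n_0$. It is block diagonal over channels, so at least $C-n_0$ blocks are positive semidefinite. By averaging, one of these channels has entries $(\rho',\rho'')$ of $\rho$ with
$$\tfrac12(\|\rho'\|_r+\|\rho''\|_r)\le(1-n_0/C)^{-1/r}\|\rho\|_r .$$
For that channel and all real $\alpha,\beta$,
$$\mathbb E_{k,s}\,g(s+k)\alpha(k)\beta(s)\le\tfrac12\big(\mathbb E[\rho'\alpha^2]+\mathbb E[\rho''\beta^2]\big).$$
Summing over coordinates extends this to Hilbert-valued $\alpha,\beta$. Taking the supremum over $\|\alpha\|_p,\|\beta\|_p\le1$ and using Hölder's inequality gives $N(g)\le(1-n_0/C)^{-1/r}\|\rho\|_r$.

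Finally, $\varepsilon^*\le N(g)$ by (1) and Lemma A.1. Let $\eta\to0$ in Lemma 3.4. $\blacksquare$

### A.4 Proof of Theorem 5.1

We have $\varepsilon(\mathbf 1)=\tau^2$ and $\varepsilon(\chi)=\tau^2\nu=\|z_1\|_{\mathcal F\infty}$, so $\varepsilon^*=\tau^2\nu$. We show that $w(\theta_t)$ converges in direction to $\mathbf 1$.

*Reduction.* Let $\pi_i=e^{-m_i}/\mathcal L$. Then $\sum_i\pi_iz_i$ is a positive multiple of $\mathbf 1+\nu_t\chi$, where $\nu_t=\nu\tau/(\pi_1\tau+\pi_2)\in(0,\nu]$. For a channel $(u,v)$, write $\bar u=\langle u,\mathbf 1\rangle$ and $\tilde u=\langle u,\chi\rangle$, and similarly for $v$. After a change of time common to all channels,
$$\dot u=J(\bar v+\nu_t\tilde v\chi),\qquad\dot v=J(\bar u+\nu_t\tilde u\chi).\tag{5}$$
Since $|J(a)|\le1+|a|$, the weights are bounded on bounded time intervals, uniformly in $\tau$. Below, $\bar u+\bar v$ stays bounded away from zero. On those intervals the gradient therefore stays away from zero, so the new time runs to infinity.

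Outside an event of arbitrarily small probability, there are fixed $M,c>0$ such that $\|\theta_0\|_\infty\le M$ and $|\bar u+\bar v|\ge4c$ in every channel. Negating a channel is a symmetry, so assume $\bar u+\bar v\ge4c$. All choices below are uniform over these initializations.

The function
$$\Phi(a)=\frac{J(1+a)-J(1-a)}{J(1+a)+J(1-a)}$$
has $\Phi(0)=0$ and $\Phi'(0)=1/(p-1)<1/\nu$. Fix $0<\beta<1$ and $0<\varrho_0<1/\nu$ such that $\Phi(a)\le\beta a/\nu$ on $[0,\nu\varrho_0]$. When $\bar u,\bar v>0$, put $\varrho=\max(|\tilde u|/\bar u,|\tilde v|/\bar v)$.

*Early phase.* Suppose that $\nu_t|\tilde u|,\nu_t|\tilde v|\le\eta\le c$ on $[0,T]$. Put $A=\bar u-\eta$ and $B=\bar v-\eta$. Monotonicity of $J$ gives $\dot A\ge J(B)$ and $\dot B\ge J(A)$, where we read $J(0)=-1$ if $p=\infty$. Thus $A+B$ does not decrease while it is positive, and it stays at least $2c$.

Whenever $B\le c$, we have $A\ge c$ and $\dot B\ge J(c)$, and symmetrically for $A$. Hence $A,B\ge c$ after time $T_0=(M+2c)/J(c)$. On $[T_0,T]$, equation (5) gives
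$$\dot{\bar u},\dot{\bar v}\ge J(c),\qquad|\dot{\tilde u}|,|\dot{\tilde v}|\le\eta J'(c).$$
Choose $T$ large and then $\eta$ small, so that $\varrho(T)<\varrho_0$.

On $[0,T]$ the outputs are $O(\tau)$, so $\pi_2\to1/2$ and $\nu_t=O(\tau)$ uniformly. The supposition therefore holds for all small $\tau$.

*Late phase.* While $\varrho\le\varrho_0$, both $\bar u$ and $\bar v$ increase at a rate bounded below, and
$$|\dot{\tilde u}|=\Phi(\nu_t|\tilde v|/\bar v)\,\dot{\bar u}\le\beta\varrho\,\dot{\bar u},\qquad|\dot{\tilde v}|\le\beta\varrho\,\dot{\bar v}.$$
So $|\tilde u|-\varrho_0\bar u$ and $|\tilde v|-\varrho_0\bar v$ are non-increasing, and $\varrho<\varrho_0$ for all $t\ge T$. Hence $\bar u,\bar v\to\infty$. Integrating the same inequalities gives $\limsup\varrho\le\beta\limsup\varrho$, so $\varrho\to0$.

After time $T$ the velocities in (5) have period two, so all other Fourier coefficients are constant. Every $u_j\star v_j$ therefore converges in direction to $\mathbf 1$, and so does their sum.

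*Stability.* Let $p<\infty$. Directions near the all-ones weights have the form $\mathbf 1+\Delta$ with $\mathbb E\Delta=0$. By (2), $m_1\le\tau^2(1+\nu\|\Delta\|_2^2)$, while
$$\|\mathbf 1+\Delta\|_p^2=1+(p-1+o(1))\|\Delta\|_2^2 .$$
The margin at $\Delta=0$ is $\tau^2$, so this is a strict local maximum. Lemma 3.2 applies. $\blacksquare$

### A.5 Proof of Theorem 5.2

Write
$$u=(a+b+c,\ a-b+c',\ a+b-c,\ a-b-c'),$$
so that $\hat u(0)=a$, $\hat u(2)=b$ and $\hat u(1)=(c-\mathrm ic')/2$. Take all four parameters positive, with $a+b<\min(c,c')$. Put $c+\mathrm ic'=e^{\zeta+\mathrm i\phi}$, and use the coordinates $\xi=(\log a,\log b,\zeta,\phi)$. In these coordinates, convolution is addition, up to a fixed translation. Let $\Psi(\xi)=\|u\|_p^p$.

*A point of strict convexity.* We choose the parameters in three steps.

1. At $a=b=0$, we have $\Psi=\frac12e^{p\zeta}(\cos^p\phi+\sin^p\phi)$. At $\phi=\pi/4$, its Hessian in $(\zeta,\phi)$ is $\Psi\cdot\operatorname{diag}(p^2,p(p-2))$. Fix $c>c'$ so close that this Hessian remains positive definite.

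2. At $b=0$ and small $a$, the second derivative in $\log a$ is $p(p-1)(c^{p-2}+c'^{p-2})a^2+O(a^4)$. The mixed derivatives with $(\zeta,\phi)$ are $O(a^2)$. The Schur complement is positive, so the Hessian in these three coordinates is positive definite. Moreover,
$$\beta:=\partial_b\Psi=\tfrac12p(p-1)(c^{p-2}-c'^{p-2})\,a+O(a^3)>0 .$$
Fix such an $a$.

3. For small $b$, the second derivative in $\log b$ is $\beta b+O(b^2)$, and its mixed derivatives are $O(b)$. The full Hessian is therefore positive definite.

Call the resulting vector $u^*$, and put $\theta^*=(u^*,u^*)$ and $w^*=u^*\star u^*$.

*The local cost of a classifier.* For $w$ near $w^*$, let $\sqrt w$ be its convolution square root near $u^*$, and put $Q(w)=\|\sqrt w\|_p^2$. This function is smooth and homogeneous of degree one. If $\theta=(u,v)$ is near $\theta^*$ and has coordinates $(\xi,\xi')$, strict convexity gives $\frac12(\Psi(\xi)+\Psi(\xi'))\ge\Psi(\frac{\xi+\xi'}2)$. That is,
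$$\|\theta\|_p^2\ge Q(u\star v),\quad\text{with equality only if }u=v.\tag{6}$$

Let $g=\nabla Q(w^*)$. Since $\hat w^*(2)=b^2$,
$$\langle g,\chi\rangle=\frac{\Psi^{2/p-1}\,\partial_b\Psi}{p\,b}\longrightarrow\infty\qquad\text{as }b\to0 .$$

*The dataset.* Let $e_1,e_2,e_3$ be an orthonormal basis of $(w^*)^\perp$, and take the six points $z=g\pm e_l$. By homogeneity, $Q-\langle g,\cdot\rangle$ vanishes together with its gradient on the ray through $w^*$. It is therefore $O(\max_l\langle e_l,w\rangle^2)$ near $w^*$. Consequently, near $w^*$,
$$\min_i\langle z_i,w\rangle=\langle g,w\rangle-\max_l|\langle e_l,w\rangle|\le Q(w),$$
with equality exactly on that ray. Together with (6), this shows that the direction of $\theta^*$ is a strict local maximum with margin one. In particular the data are separable, and the direction is stable by Lemma 3.2.

Its radius is $\varepsilon(w^*)=\|u^*\|_p^2/\|u^*\|_2^2\le4$. On the other hand, $\varepsilon^*\ge\varepsilon(\chi)\ge\langle g,\chi\rangle-1$, which tends to infinity as $b\to0$. $\blacksquare$
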